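# A Sharp Trade-Off Between Signed Nonexpansive Inertia and Viscosity for Convex Minimization in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bnouhachem's double inertial extragradient algorithm extrapolates through arbitrary nonexpansive mappings. A safeguard keeps its main inertial term negligible relative to the viscosity weight $\delta_n$. We determine when this safeguard can be removed for convex minimization, where the algorithm becomes an inertial proximal method. Let $\delta_n=a/(n+N)$, let the contraction be a gradient with constant $k$, and allow inertial coefficients of either sign with $|\theta_n|\le\theta<1$. Strong convergence holds for all such data and all shifts $N$ if and only if
$$2(1-k)a>1-\sqrt{1-\theta^2}.$$
For the constant coefficient $\theta_n\equiv\theta$ we locate the critical $a$ within a factor of two, and we deduce that the $o(\delta_n)$ safeguard cannot in general be relaxed to $c\delta_n$ for any $c>0$. Without viscosity, for signed coefficients and a fixed step, the worst-case order of the objective error is exactly $n^{-\sqrt{1-\theta^2}}$. The same order is exact for the uncorrected proximal point method with a fixed step and constant relative error $\theta$.

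**Key words.** Equilibrium problem; inertial extrapolation; nonexpansive mapping; viscosity method; strong convergence; lower bound.

**AMS Subject Classification:** 47H09, 47J25, 90C25.

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Given $T,\psi:C\times C\to\mathbb R$ and $G:H\to H$, the generalized mixed equilibrium problem asks for $x\in C$ with
$$T(x,y)+\psi(y,x)-\psi(x,x)+\langle G(x),y-x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
Its simplest instance is $T(x,y)=f(y)-f(x)$, $\psi=0$, $G=0$, with $f$ convex. If we put $f=+\infty$ outside $C$, this is the problem
$$\text{minimize } f(x),\quad x\in H.\tag{1.2}$$

The proximal point method for (1.2) converges weakly [11], but not always strongly [5]. Averaging with a fixed anchor, with weights $\delta_n\to0$ and $\sum\delta_n=\infty$, restores strong convergence [6]. Viscosity methods replace the anchor by a contraction $h$ [10]. Inertial proximal steps were introduced by Alvarez and Attouch [1].

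To find a solution of (1.1) that is fixed by a nonexpansive mapping $M$, Bnouhachem [3] proposed the scheme
$$\begin{cases}c_n=t_n+\theta_n(A(t_n)-A(t_{n-1})),\\ d_n=t_n+\varpi_n(D(t_n)-D(t_{n-1})),\\ t_{n+1}=\delta_nh(d_n)+\beta_nu_n+\lambda_nM(u_n),\end{cases}$$
where $u_n$ is obtained from $c_n$ by an extragradient step. Here $A$ and $D$ are arbitrary nonexpansive mappings. The strong convergence result [3, Theorem 4.1] assumes the safeguard
$$\theta_n=\min\Big\{\theta,\frac{\epsilon_n}{\|t_n-t_{n-1}\|}\Big\},\qquad \frac{\epsilon_n}{\delta_n}\to0.\tag{1.3}$$

For $A=I$, related methods need no safeguard when the inertia is constant and less than $1/3$; see [1] for weak convergence and [12] for an anchored scheme. We ask whether (1.3) can also be removed for general $A$. Already for (1.2), the answer depends on the constant $a$ in $\delta_n=a/(n+N)$. Let $0<\theta<1$, let $k$ be the contraction constant of $h$, and put
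$$\kappa=\kappa(\theta)=1-\sqrt{1-\theta^2}.$$
For (1.2), with $M=I$, we prove the following.

1. For $|\theta_n|\le\theta$ and contractions that are gradients, such as $h(x)=kx+x_0$, strong convergence is guaranteed exactly when $2(1-k)a>\kappa$. Below this threshold the iterates can be unbounded. At the threshold they can converge weakly but not strongly. For arbitrary contractions, the supremum of the admissible $\theta$ is asymptotic to $2\sqrt{(1-k)a}$ as $a\to0$.
2. With $\theta_n\equiv\theta$, the iterates can be unbounded whenever $4(1-k)a<\kappa$. Thus no positive constant inertia is compatible with all the weights allowed in [3]. Moreover, [3, Theorem 4.1] becomes false if (1.3) is relaxed to $\epsilon_n=c\delta_n$, however small $c$ and $\theta$ are.
3. With $\delta_n=0$, a fixed step and $|\theta_n|\le\theta$, the iterates are $O(n^{\kappa/2})$ and the objective error is $O(n^{\kappa-1})$. A single run attains both orders.

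The counterexamples are infinite-dimensional and use a sufficiently large shift $N$.

The third result also holds for Rockafellar's relative error criterion (B′) [11], with a constant tolerance in place of a summable sequence. The closest earlier work concerns errors of this kind. Solodov and Svaiter [13] accommodate a constant tolerance by adding a projection step. Gárciga Otero, Iusem and Svaiter [4] showed that convergence can fail without such a correction, even for subdifferentials; see also the recent discussion in [9]. Le, Mordukhovich and Théra [7] use regularization to obtain approximate solutions under bounded nonsummable errors. Our third result replaces the qualitative failure in [4] by exact exponents. We know of no earlier determination of these exponents or of the viscosity threshold.

Our upper bounds refine the classical combination of a squared distance and a time-weighted objective value, as in [5]. For the lower bounds we prescribe a trajectory and fit a convex function to it, an idea familiar from convex interpolation [14].

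## 2 Preliminaries

For a proper, convex, lower semicontinuous function $f$ and $r>0$, the relation $u=\operatorname{prox}_{rf}(c)$ means $c-u\in r\partial f(u)$. We write $X\asymp Y$ when $X/Y$ lies between two positive constants. For vectors, the symbols $O$ and $o$ refer to the norm. Note that
$$0<\kappa<1,\qquad \theta^2=\kappa(2-\kappa).\tag{2.1}$$

**Lemma 2.1** (Kirszbraun–Valentine [15]). *A nonexpansive mapping from a subset of $H$ into $H$ extends to a nonexpansive mapping on $H$.*

The next lemma is a standard argument in viscosity selection; compare [2].

**Lemma 2.2.** *Let $f\ge0$ be convex and lower semicontinuous with $f(0)=0$. Suppose that $\langle v,u\rangle\ge0$ whenever $f(u)=0$. Then, for every $c>0$,*
$$\lim_{\delta\downarrow0}\ \inf_{u\in H}\big\{c\|u\|^2+cf(u)/\delta+\langle v,u\rangle\big\}=0.$$

*Proof.* The infimum is at most $0$. Suppose that the expression is less than $-\varepsilon<0$ at $(u_j,\delta_j)$, where $\delta_j\to0$. Then $\{u_j\}$ is bounded and $f(u_j)\to0$. A weak cluster point $u$ satisfies $f(u)=0$ and $\langle v,u\rangle\le-\varepsilon$, a contradiction. □

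**Lemma 2.3.** *Let $\Phi$ be convex and finite at $u$ and $u'$. Put $\Delta=u-u'$, and suppose that $w=-\Delta+e\in\partial\Phi(u)$. Then, for $W>0$ and $\zeta\in(0,1)$,*
$$\frac{1-\zeta}{2}\big(\|u\|^2-\|u'\|^2\big)+W\big(\Phi(u)-\Phi(u')\big)+\langle w,u\rangle\le\frac{\zeta}{2W}\|u\|^2-\Big(1-\frac\zeta2\Big)W\|\Delta\|^2+\frac{W}{2\zeta}\|e\|^2.$$

*Proof.* By convexity, the left side is at most
$$(1-\zeta)\langle\Delta,u\rangle+\langle w,u+W\Delta\rangle=-\zeta\langle\Delta,u\rangle-W\|\Delta\|^2+\langle e,u+W\Delta\rangle.$$
Bound the last term by $\frac{\zeta}{2W}\|u+W\Delta\|^2+\frac W{2\zeta}\|e\|^2$ and expand the square. □

## 3 Main result

Fix $\theta\in(0,1)$, $k\in[0,1)$ and $a>0$. We impose the following conditions on the parameters.

(a) $\delta_n\in(0,1)$, $\delta_n\to0$ and $\limsup_n|1/\delta_{n+1}-1/\delta_n|\le1/a$.

(b) $|\theta_n|\le\theta$, and $|\varpi_n|\,\|t_n-t_{n-1}\|\le\varpi\|t_n-t_{n-1}\|+\xi_n$ for some $\varpi\ge0$ and some $0\le\xi_n\to0$.

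(c) $\{r_n\}$ is positive and nondecreasing, with a finite limit $r$.

Condition (a) implies $\sum\delta_n=\infty$ and $\delta_{n+1}/\delta_n\to1$. It holds for $\delta_n=a/(n+N)$ with $N\ge a$. Weights of the type used by Lions [8], such as $(n+1)^{-p}$ with $0<p<1$, satisfy it for every $a$.

The assumptions on the data are as follows.

(C1) $f$ is proper, convex and lower semicontinuous, and $\Omega=\operatorname{argmin}f\ne\emptyset$.

(C2) $A,D:H\to H$ are nonexpansive, and $h:H\to H$ is $k$-Lipschitz.

Let $\tilde t$ be the unique fixed point of the contraction $P_\Omega\circ h$.

**Algorithm 3.1.**

*Step 0.* Choose $t_0,t_1\in H$ and set $n=1$.

*Step 1.* Form $c_n=t_n+\theta_n(A(t_n)-A(t_{n-1}))$ and $d_n=t_n+\varpi_n(D(t_n)-D(t_{n-1}))$.

*Step 2.* Compute $u_n=\operatorname{prox}_{r_nf}(c_n)$.

*Step 3.* Set $t_{n+1}=\delta_nh(d_n)+(1-\delta_n)u_n$, and repeat from Step 1 with $n+1$.

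**Remark 3.1.** This is [3, Algorithm 3.1] for (1.2) and $M=I$, without the rule (1.3) and the stopping test. Indeed, when $G=0$ both resolvent steps of [3] return $\operatorname{prox}_{r_nf}(c_n)$. The step rule reduces to $r_{n+1}=r_n+\tau_n$ with $\sum\tau_n<\infty$, which gives (c). The rule for $\varpi_n$ is printed with a maximum in [3, (3.2)], whereas [3, Remark 3.2] uses it as a minimum. Condition (b) covers both readings.

**Theorem 3.1.** *The following statements are equivalent.*

(i) $2(1-k)a>1-\sqrt{1-\theta^2}$.

(ii) *In every real Hilbert space, Algorithm 3.1 converges strongly whenever* (a)–(c), (C1) *and* (C2) *hold and $h$ is the gradient of a real function.*

The implication (i)⇒(ii) is contained in Theorem 4.1, and the converse follows from Theorem 5.1. We first rewrite the algorithm as a perturbed proximal iteration. Put
$$y_n=t_{n+1}-t_n,\quad \Delta_n=u_n-u_{n-1},\quad e_n=c_n-t_n,\quad g_n=\frac{c_n-u_n}{r_n}\in\partial f(u_n),$$
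$$Y_n=\|y_n\|+\|y_{n-1}\|+\|y_{n-2}\|,\qquad Z_n=Y_n+\delta_n(1+\|t_{n+1}\|).$$
Thus $\|e_n\|\le\theta\|y_{n-1}\|$. The next lemma does not assume that the iterates are bounded.

**Lemma 3.1.** *Under* (a)–(c), (C1) *and* (C2)*, we have*
$$u_n-t_{n+1}=O(Z_n),\qquad \Delta_n=y_n+o(Z_n),\tag{3.1}$$
$$rg_n+\delta_n(u_n-h(u_n))=-\Delta_n+e_n+o(Z_n).\tag{3.2}$$
*Moreover, $Z_n\le2\big(Y_n+\delta_n(1+\|u_n\|)\big)$ for large $n$.*

*Proof.* Let $w_n=t_{n+1}-h(t_{n+1})$, so that $\delta_nw_n=O(Z_n)$. Step 3 gives
$$u_j-t_{j+1}=\frac{\delta_j}{1-\delta_j}\big(t_{j+1}-h(d_j)\big).$$
By (b), the points $t_n$, $d_n$ and $d_{n-1}$ lie within $O(Y_n)+o(1)$ of $t_{n+1}$. Taking $j=n$ and $j=n-1$, and using $\delta_{n-1}/\delta_n\to1$, we obtain
$$u_n-t_{n+1}=\delta_nw_n+o(Z_n),\qquad u_{n-1}-t_n=\delta_nw_n+o(Z_n).$$
This proves (3.1). It also gives
$$r_ng_n=e_n-y_n-\delta_nw_n+o(Z_n)=O(Z_n).$$
Hence replacing $r_n$ by $r$ causes an error $o(Z_n)$. By (3.1), so does replacing $y_n$ by $\Delta_n$, or $\delta_nw_n$ by $\delta_n(u_n-h(u_n))$. This proves (3.2). Finally, (3.1) gives $Z_n\le Y_n+\delta_n(1+\|u_n\|)+o(Z_n)$. □

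## 4 Convergence Analysis

**Theorem 4.1.** *Assume* (a)–(c), (C1), (C2) *and one of the following:*

(i) *$h$ is a gradient and $2(1-k)a>\kappa$;*

(ii) *$\theta^2<2(1-k)\bar a\,\big(2-(2-k)\bar a\big)$, where $\bar a=\min\{a,1/(2-k)\}$.*

*Then $t_n\to\tilde t$ strongly and $f(u_n)-\min f=o(\delta_n)$.*

*Proof.* After a translation we may assume that $\tilde t=0$ and $\min f=0$. Put $v=-h(0)$. Since $0=P_\Omega(h(0))$, we have $\langle v,u\rangle\ge0$ on $\Omega$, so Lemma 2.2 applies to $rf$.

Write $h=h_1+h_2$, with $h_2=0$ in case (i) and $h_2=h-h(0)$ in case (ii). In both cases there is a convex function $R$ with $\nabla R=I-h_1$ and $R(0)=0$. It satisfies
$$\langle v,u\rangle\le R(u)\le\langle v,u\rangle+\|u\|^2.\tag{4.1}$$
Also, $\langle\nabla R(u)-v,u\rangle$ is at least $(1-k)\|u\|^2$ in case (i), and equals $\|u\|^2$ in case (ii).

We choose $a_0\in(0,a)$ and $\zeta_1>0$, and set $\zeta=\zeta_1$ in case (i) and $\zeta=\zeta_1+ka_0$ in case (ii), in such a way that
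$$\zeta_1<2(1-k)a_0,\qquad \zeta<1,\qquad \theta^2<\zeta_1(2-\zeta).\tag{4.2}$$
In case (i), take $a_0$ close to $a$ and $\zeta_1$ slightly larger than $\kappa$, and use (2.1). In case (ii), take $a_0$ slightly smaller than $\bar a$ and $\zeta_1$ slightly smaller than $2(1-k)a_0$.

Let $W_n=a_0/\delta_n$ and $F_n=rf(u_n)$. We apply Lemma 2.3 with
$$\Phi=rf+\delta_nR,\quad u=u_n,\quad u'=u_{n-1},\quad W=W_n,\quad w=rg_n+\delta_n\nabla R(u_n).$$
By (3.2), the error is $e=e_n+\delta_nh_2(u_n)+o(Z_n)$. In case (i),
$$\|e\|^2/\zeta\le\theta^2\|y_{n-1}\|^2/\zeta_1+o(Z_n^2).$$
In case (ii) we have $\|h_2(u_n)\|\le k\|u_n\|$, and the Cauchy–Schwarz inequality gives
$$\|e\|^2/\zeta\le\theta^2\|y_{n-1}\|^2/\zeta_1+k\delta_n^2\|u_n\|^2/a_0+o(Z_n^2).$$
Define
$$U_n=\frac{1-\zeta}{2}\|u_n\|^2+W_{n+1}F_n+a_0R(u_n).$$
Since $\langle rg_n,u_n\rangle\ge F_n$, both cases lead to
$$\begin{aligned}U_n-U_{n-1}\le{}&-(1-W_{n+1}+W_n)F_n-\delta_n\langle v,u_n\rangle-\delta_n\Big(1-k-\frac{\zeta_1}{2a_0}\Big)\|u_n\|^2\\&-\Big(1-\frac\zeta2\Big)W_n\|y_n\|^2+\frac{\theta^2}{2\zeta_1}W_n\|y_{n-1}\|^2+o(W_nZ_n^2).\end{aligned}\tag{4.3}$$
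By (a), $\limsup(W_{n+1}-W_n)\le a_0/a<1$. By (4.2), the number $\eta$ defined by $3\eta=1-\zeta/2-\theta^2/(2\zeta_1)$ is positive. Put
$$V_n=U_n+W_{n+1}\Big[\Big(\frac{\theta^2}{2\zeta_1}+2\eta\Big)\|y_n\|^2+\eta\|y_{n-1}\|^2\Big].$$
In the bound for $V_n-V_{n-1}$ obtained from (4.3), each of $\|y_n\|^2$, $\|y_{n-1}\|^2$ and $\|y_{n-2}\|^2$ has the coefficient $(-\eta+o(1))W_n$. By Lemma 3.1, the remainder is $o(W_nY_n^2+\delta_n\|u_n\|^2+\delta_n)$. Therefore, with
$$J_n=\|u_n\|^2+F_n/\delta_n+\big(\|y_n\|^2+\|y_{n-1}\|^2\big)/\delta_n^2,$$
there is $c>0$ such that, for large $n$,
$$V_n-V_{n-1}\le-\delta_n\big(2cJ_n+\langle v,u_n\rangle\big)+o(\delta_n)\le-c\delta_nJ_n+o(\delta_n).\tag{4.4}$$
The second inequality follows from Lemma 2.2. That lemma and (4.1) also give constants $c',c''>0$ with
$$c'\Big(\|u_n\|^2+\frac{F_n+\|y_n\|^2}{\delta_n}\Big)-o(1)\le V_n\le c''\big(J_n+\sqrt{J_n}\big).\tag{4.5}$$

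Fix $\varepsilon>0$. By (4.4) and (4.5), there is $c_\varepsilon>0$ such that, for large $n$,
$$V_n>\varepsilon\quad\Longrightarrow\quad V_n\le V_{n-1}-c_\varepsilon\delta_n.$$
Since $\sum\delta_n=\infty$, we have $V_n\le\varepsilon$ at some large index. The same implication then gives $V_n\le\varepsilon$ at every later index. Thus $\limsup V_n\le0$.

Now (4.5) yields $u_n\to0$, $y_n\to0$ and $F_n=o(\delta_n)$. By Lemma 3.1, $Z_n\to0$, and hence $t_n\to0$. □

Without viscosity, Lemma 2.3 bounds the growth of the iterates.

**Theorem 4.2.** *Assume* (C1)*, let $r>0$, and let $t_{n+1}=\operatorname{prox}_{rf}(t_n+e_n)$. Suppose that one of the following holds for all $n$:*
$$\text{(I)}\ \ \|e_n\|\le\theta\|t_n-t_{n-1}\|;\qquad\qquad\text{(II)}\ \ \|e_n\|\le\theta\|t_{n+1}-t_n\|.$$
*Then $\|t_n\|=O(n^{\kappa/2})$ and $f(t_n)-\min f=O\big(n^{-\sqrt{1-\theta^2}}\big)$.*

*Proof.* Assume that $f(0)=\min f=0$. Put $u_n=t_{n+1}$, $\Delta_n=u_n-u_{n-1}$, $F_n=rf(u_n)$, and
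$$W_n=\frac n{1-\kappa},\qquad\zeta_n=\kappa+\frac Kn.$$
The function $\zeta\mapsto1-\zeta/2-\theta^2/(2\zeta)$ vanishes at $\kappa$, where its derivative is $(1-\kappa)/\kappa>0$. For a sufficiently large fixed $K$ and all large $n$, we therefore have
$$\max\Big\{\frac{\theta^2W_n}{2\zeta_n},\frac{\theta^2W_{n+1}}{2\zeta_{n+1}}\Big\}\le\Big(1-\frac{\zeta_n}2\Big)W_n.$$
Let $\iota=1$ under (I) and $\iota=0$ under (II), and define
$$V_n=\frac{1-\zeta_{n+1}}2\|u_n\|^2+W_{n+1}F_n+\iota\,\frac{\theta^2W_{n+1}}{2\zeta_{n+1}}\|\Delta_n\|^2.$$
Lemma 2.3 with $\Phi=rf$, $W=W_n$ and $\zeta=\zeta_n$ gives
$$V_n-V_{n-1}\le\frac\kappa{1-\kappa}F_n+\Big(\frac{\zeta_n}{2W_n}+\frac{\zeta_n-\zeta_{n+1}}2\Big)\|u_n\|^2\le\Big(\frac\kappa n+O(n^{-2})\Big)V_n.$$
Hence $V_n=O(n^\kappa)$, which implies both estimates. □

## 5 Examples

In this section $a\ge0$ and $\alpha=(1-k)a$. The value $a=0$ means that there is no viscosity term. We always take $h=kI$, which is a gradient, and $D=0$, so that $d_n=t_n$.

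We call $f:H\to\mathbb R$ *regular* if it is convex, Lipschitz and sequentially weakly continuous, and $f(0)=\min f=0$. For such $f$ we have $\tilde t=0$. The data $C=H$, $T(x,y)=f(y)-f(x)$, $\psi=0$, $G=0$ and $M=I$ then satisfy the assumptions of [3], with weak continuity understood sequentially. In particular, every cyclic sum of $T$ is zero.

Both examples come from a $C^1$ curve $x:[1,\infty)\to H$ and a continuous curve $g:[1,\infty)\to H$ with the following properties, for some $b\in[0,1/2)$.

(E1) $\langle g(s'),x(s)\rangle\le\Lambda(s):=\langle g(s),x(s)\rangle$ for all $s,s'\ge1$. The function $\Lambda$ is $C^1$, tends to $0$, and satisfies $-\Lambda'(s)\asymp s^{2b-2}$.

(E2) $\|x(s)\|\asymp s^b$, $\|x'(s)\|\asymp s^{b-1}$ and $g(s)=O(s^{b-1})$.

(E3) $\|x'(s')-x'(s)\|+\|g(s')-g(s)\|=O(s^{b-3/2})$ for $|s'-s|\le1$.

Put $E(s)=x'(s)+g(s)+\alpha x(s)/s$.

To simplify the formulas, we write $\delta_n=a/n$ and run the algorithm for $n>N$, starting from $t_N$ and $t_{N+1}$. After renumbering, this is a run from $t_0,t_1$ with $\delta_n=a/(n+N)$. Fix an integer $N_0>2a$, set $t_{N_0}=x(N_0)$, and define, for $n\ge N_0$,
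$$u_n=\frac{1-k\delta_n}{1-\delta_n}\,x(n+1),\qquad t_{n+1}=k\delta_nt_n+(1-\delta_n)u_n,\qquad e_n=u_n+g(n+1)-t_n.$$

**Lemma 5.1.** *Under* (E1)–(E3)*, we have $t_n=x(n)+O(n^{b-2})$ and*
$$e_n=E(n)+O(n^{b-3/2}),\qquad t_{n\pm1}-t_n=\pm x'(n)+O(n^{b-3/2}).\tag{5.1}$$
*There are $c,c'>0$ such that, for all large $m$ and all $n>m$,*
$$\|t_n-t_m\|\ge c\,m^{b-1}\min\{n-m,m\},\qquad\sum_{i=m+1}^ni^{b-3/2}\le c'm^{-1/2}\|t_n-t_m\|.\tag{5.2}$$
*For every $N\ge N_0$ and every $\{r_n\}_{n>N}$ satisfying* (c)*, there is a regular $f$ such that*
$$u_n=\operatorname{prox}_{r_nf}(t_n+e_n)\quad(n>N),\qquad f(u_n)\asymp n^{2b-1}.$$

*Proof.* We have
$$t_{n+1}-x(n+1)=k\delta_n\big[(t_n-x(n))+(x(n)-x(n+1))\big].$$
Since $k\delta_n\le1/2$ and $\delta_n(x(n)-x(n+1))=O(n^{b-2})$, it follows that $t_n-x(n)=O(n^{b-2})$. Also $u_n=(1+\alpha/(n-a))\,x(n+1)$. Now (5.1) follows from (E2) and (E3).

By (E1), there is $c_0>0$ such that
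$$\|g(m)\|\,\|x(m)-x(n)\|\ge\Lambda(m)-\Lambda(n)\ge c_0m^{2b-2}\min\{n-m,m\}.$$
This gives the first inequality in (5.2). The second follows from the first, because $b<1/2$ implies that the sum is $O(m^{b-3/2}\min\{n-m,m\})$.

Let $f_0(z)=\sup_{s\ge1}\langle g(s),z\rangle$. This is the support function of the compact set $\{g(s):s\ge1\}\cup\{0\}$, so it is regular. By (E1) and positive homogeneity, $g(n+1)\in\partial f_0(u_n)$. The values
$$f_0(u_n)=(1+\alpha/(n-a))\Lambda(n+1)\asymp n^{2b-1}$$
decrease strictly to $0$.

Define a Lipschitz function $\Psi$ on $[0,\infty)$ by $\Psi(0)=0$, with slope $1/r_n$ on $(f_0(u_{n+1}),f_0(u_n))$ for $n>N$, and slope $1/r_{N+1}$ above $f_0(u_{N+1})$. By (c), $\Psi$ is convex and increasing, $\Psi(z)\asymp z$, and $1/r_n\in\partial\Psi(f_0(u_n))$. Thus $f=\Psi\circ f_0$ is regular, and
$$t_n+e_n-u_n=g(n+1)\in r_n\partial f(u_n).\qquad\square$$

In each example it remains to construct the curves, and to write $e_n$ as $\theta_n(A(t_n)-A(t_{n-1}))$ for a single nonexpansive mapping $A$.

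**Theorem 5.1.** *Suppose that $0\le\alpha\le\kappa/2$, and let $b\in[0,\kappa/2]$ be the unique solution of*
$$b+\alpha\,\frac{1-b}{1-2b}=\frac\kappa2.\tag{5.3}$$
*For every sufficiently large integer $N$ and every $\{r_n\}$ satisfying* (c)*, there are a regular $f$ on $H=L^2(1,\infty)$, a nonexpansive $A$ and starting points such that Algorithm 3.1, with $\delta_n=a/(n+N)$ and $\theta_n=(-1)^n\theta$, satisfies*
$$\|t_n\|\asymp n^b,\qquad f(u_n)-\min f\asymp n^{2b-1},\qquad\|c_n-t_n\|\le\theta\|t_{n+1}-t_n\|.$$
*If $\alpha<\kappa/2$, the iterates are unbounded. If $\alpha=\kappa/2$, they converge weakly but not strongly.*

*Proof.* The left side of (5.3) increases with $b$. It equals $\alpha$ at $b=0$ and is at least $\kappa/2$ at $b=\kappa/2$. So $b$ is well defined, and $b=0$ exactly when $\alpha=\kappa/2$. Using (5.3), put
$$\nu=\frac{\kappa(1-2b)-\alpha}{1-\kappa}=\frac{1-2b}{1-\kappa}\cdot\frac{b+\kappa(1/2-b)}{1-b}>b.\tag{5.4}$$

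*The curves.* Let $\varphi(\rho)=\rho^\nu\int_\rho^1\sigma^{-\nu}d\sigma$ for $0<\rho<1$, and $\varphi(\rho)=0$ for $\rho\ge1$. Define a positive function $\gamma\in H$ and the two curves by
$$\gamma(\omega)^2=\omega^{2b-3}\big(1+\omega^{-1/4}\big),\qquad x(s)(\omega)=\gamma(\omega)\,\omega\,\varphi(s/\omega),\qquad g(s)=(1-\kappa)\gamma\mathbf 1_{(s,\infty)}.$$
We have $\varphi(\rho)=O(\rho^{\nu'})$ for any $\nu'\in(b,\min\{\nu,1\})$. Hence $x(s)\in H$, and $x$ is continuous by dominated convergence. Since $\varphi'=\nu\varphi/\rho-1$ on $(0,1)$,
$$x'(s)=\frac\nu s\,x(s)-\gamma\mathbf 1_{(s,\infty)}.\tag{5.5}$$
This holds pointwise for $s\ne\omega$. The right side is continuous in $H$, so integration in $s$ shows that $x$ is $C^1$. By (5.4) and (5.5),
$$E(s)=\kappa\big(x'(s)+(1-2b)x(s)/s\big).$$

Every inner product of two of the functions $x(s)$, $x'(s)$, $\gamma$ is an integral against $\gamma^2$. It is therefore the sum of the contributions of the weights $\omega^{2\mu-3}$, with $\mu=b$ and $\mu=b-1/8$. For one such weight, the substitution $\rho=s/\omega$ gives
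$$\|x\|^2=I_\mu s^{2\mu},\qquad\langle\gamma,x\rangle=L_\mu s^{2\mu-1},$$
with finite positive constants $I_\mu$ and $L_\mu$. Differentiating,
$$\langle x,x'\rangle=\mu I_\mu s^{2\mu-1},\qquad\langle\gamma,x'\rangle=(2\mu-1)L_\mu s^{2\mu-2}.$$
Both $x(s)$ and $x'(s)$ vanish on $(1,s)$. Pairing (5.5) with each of them gives
$$L_\mu=(\nu-\mu)I_\mu,\qquad\|x'\|^2=\big[\nu(1-\mu)-\mu(1-2\mu)\big]I_\mu s^{2\mu-2}.$$
By (2.1), this weight contributes $\kappa Q(\mu)I_\mu s^{2\mu-2}$ to $\theta^2\|x'\|^2-\|E\|^2$, where
$$Q(\mu)=2(1-\kappa)\big[\nu(1-\mu)-\mu(1-2\mu)\big]-\kappa(1-2b)(1-2b+2\mu).$$
The quadratic $Q$ is convex, and $Q(b)=0$ by (5.4). Since $\kappa(1-2b)\ge2b(1-\kappa)$,
$$Q'(b)=-2(1-\kappa)(\nu+1-4b)-2\kappa(1-2b)\le-2(1-\kappa)(\nu+1-2b)<0.$$
Thus $Q(b-1/8)>0$. Adding the two contributions, we obtain
$$\theta^2\|x'(s)\|^2-\|E(s)\|^2\asymp s^{2b-9/4}.\tag{5.6}$$

The function $x(s)$ is nonnegative and vanishes on $(1,s)$. Hence (E1) holds with $\Lambda(s)=(1-\kappa)\langle\gamma,x(s)\rangle$. The formulas above and $\int_s^\infty\gamma^2=O(s^{2b-2})$ give (E2). Property (E3) follows from (5.5) and $\int_s^{s+1}\gamma^2=O(s^{2b-3})$.

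By (5.6), $\theta\|x'(n)\|-\|E(n)\|\asymp n^{b-5/4}$. This margin dominates the errors in (5.1). For large $n$, we therefore have
$$\|e_n\|\le\theta\min\{\|t_n-t_{n-1}\|,\|t_{n+1}-t_n\|\}.\tag{5.7}$$

*The mapping $A$.* For large $N$, the points $t_n$ with $n\ge N$ are distinct by (5.2). Define
$$A(t_N)=0,\qquad A(t_n)-A(t_{n-1})=(-1)^ne_n/\theta\quad(n>N).$$
We claim that $\|A(t_n)-A(t_m)\|\le\|t_n-t_m\|$ for $n>m\ge N$, provided that $N$ is large. For $n=m+1$ this follows from (5.7).

Let $n\ge m+2$. By (5.1), (E2) and (E3), $e_{i+1}-e_i=O(i^{b-3/2})$. Group the terms of $\sum_{i=m+1}^n(-1)^ie_i$ in consecutive pairs, starting from the last. At most the first term remains unpaired. Hence (5.7) and (5.2) give
$$\|A(t_n)-A(t_m)\|\le\|t_{m+1}-t_m\|+O(m^{-1/2})\|t_n-t_m\|,$$
uniformly in $n$. It suffices to show that $\|t_{m+1}-t_m\|\le\frac23\|t_n-t_m\|$ for large $m$. By (5.2), there is a fixed integer $j_0$ such that this holds for large $m$ whenever $n-m\ge j_0$. For $2\le n-m<j_0$, it follows from (E2) and
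$$t_n-t_m=(n-m)x'(m)+O(m^{b-3/2}).$$
This proves the claim.

Extend $A$ to $H$ by Lemma 2.1. Then $c_n=t_n+e_n$, and Lemma 5.1 supplies $f$ and the stated orders. If renumbering changes the parity of $n$, replace $A$ by $-A$.

Finally, let $b=0$. The functions $x(n)$ are bounded in $H$ and vanish on $(1,n)$. Hence $t_n\rightharpoonup0$, although $\|t_n\|\asymp1$. □

This completes the proof of Theorem 3.1. For $a=0$ and $r_n\equiv r$, we have $b=\kappa/2$ and $u_n=t_{n+1}$. Thus both orders in Theorem 4.2 are attained by one run that satisfies (I) and (II) simultaneously.

The second example uses a constant positive coefficient.

**Theorem 5.2.** *Suppose that $4(1-k)a<\kappa$, and let $b\ge0$ be sufficiently small. For every sufficiently large integer $N$ and every $\{r_n\}$ satisfying* (c)*, there are a regular $f$ on a separable Hilbert space, a nonexpansive $A$ and starting points such that Algorithm 3.1, with $\delta_n=a/(n+N)$ and $\theta_n\equiv\theta$, satisfies $\|t_n\|\asymp n^b$. For $b=0$, we have*
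$$t_n\rightharpoonup0,\qquad\|t_n\|\to1,\qquad\|t_n-t_{n-1}\|=O(1/n).$$

*Proof.* Choose $\theta_0\in(0,\theta)$ with $4\alpha<\kappa(\theta_0)$. Put $p=\sqrt{1-\theta_0^2}$ and $q=\sqrt{2p(1-p)}$. Then $|1-p-iq|=\theta_0$ and $q^2>8p\alpha$. For small $b\ge0$, the equation
$$2p\nu^2-(1-2b)q\nu+(1-b)(pb+\alpha)=0$$
therefore has a root $\nu>0$. With $K_0=\nu q-pb-\alpha$, this equation reads
$$(1-b)K_0=\nu(qb+2p\nu).\tag{5.8}$$
In particular, $K_0>0$.

Let $H$ be the complex space $L^2((0,\infty),e^{-\omega}d\omega)$, equipped with the real part of its usual inner product. Define
$$x(s)(\omega)=s^{b+i\nu\omega},\qquad g(s)=-(p+iq)x'(s)-\alpha x(s)/s.$$
Then $E=(1-p-iq)x'$. For $j=0,1,2$, the norm $\|x^{(j)}(s)\|$ is a positive constant times $s^{b-j}$. This gives (E2) and (E3).

To verify (E1), put $\sigma=\log(s/s')$ and $z=\nu\sigma$. We have
$$\int_0^\infty e^{-(1+iz)\omega}d\omega=\frac1{1+iz},\qquad\int_0^\infty\omega e^{-(1+iz)\omega}d\omega=\frac1{(1+iz)^2}.$$
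It follows that $\langle g(s'),x(s)\rangle=(s')^{b-1}s^bK(\sigma)$, where, by (5.8),
$$(1+z^2)^2K(\sigma)=\ell(\sigma)-(\nu q+pb+\alpha)z^2-qbz^3,\qquad\ell(\sigma)=K_0\big(1-(1-b)\sigma\big).$$
For $\sigma\ge0$, the right side is at most $\ell(\sigma)$. For $\sigma<0$, (5.8) gives $qb|z|\le\ell(\sigma)$, so the right side is at most $(1+z^2)\ell(\sigma)$. Since $\ell(\sigma)\le K_0e^{-(1-b)\sigma}$, in both cases $K(\sigma)\le K_0e^{-(1-b)\sigma}$. Equivalently,
$$\langle g(s'),x(s)\rangle\le K_0s^{2b-1}=\langle g(s),x(s)\rangle.$$
This proves (E1).

Define $A(t_N)=0$ and $A(t_n)-A(t_{n-1})=e_n/\theta$ for $n>N$. By (5.1),
$$e_n=(1-p-iq)(t_n-t_{n-1})+O(n^{b-3/2}).$$
Summing and using (5.2), we get
$$\theta\|A(t_n)-A(t_m)\|\le\big(\theta_0+O(m^{-1/2})\big)\|t_n-t_m\|\qquad(n>m\ge N).$$
So $A$ is nonexpansive for large $N$, and Lemmas 2.1 and 5.1 give the required run. If $b=0$, then $\|x(n)\|=1$, and $x(n)\rightharpoonup0$ by the Riemann–Lebesgue lemma. □

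**Corollary 5.1.** *Let $\theta>0$, $c>0$ and $k\in[0,1)$ be arbitrary. There is a run of* [3, Algorithm 3.1] *with $\epsilon_n=c\delta_n$ that satisfies every hypothesis of* [3, Theorem 4.1] *except $\epsilon_n/\delta_n\to0$, and that has no strongly convergent subsequence.*

*Proof.* Choose $r_1,\tau_n,\rho_n$ as required in [3], and let $r_{n+1}=r_n+\tau_n$. Put $\bar\theta=\min\{\theta,1/2\}$. Apply Theorem 5.2 with inertia $\bar\theta$, with $b=0$, and with $a>0$ so small that $4(1-k)a<\kappa(\bar\theta)$. After multiplying $A$ by $\bar\theta/\theta$, we have a run with $\theta_n\equiv\theta$ and $\|t_n-t_{n-1}\|=O(\delta_n)$.

For $\varepsilon>0$, the sequence $\{\varepsilon t_n\}$ is a run for the function $\varepsilon^2f(\cdot/\varepsilon)$ and the nonexpansive mapping $\varepsilon A(\cdot/\varepsilon)$. If $\varepsilon$ is small, then $\theta\|\varepsilon t_n-\varepsilon t_{n-1}\|\le c\delta_n$ for all $n$. The minimum in (1.3) is then always $\theta$.

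Take $\beta_n=\lambda_n=(1-\delta_n)/2$ and $\xi_n=\delta_n^2$. The stopping test of [3] is never met, because $c_n-u_n$ is a positive multiple of a value of $g$, and $g$ does not vanish by (E1). The iterates tend weakly to $0$, while their norms tend to $\varepsilon$. □

**Remark 5.1.** For arbitrary contractions, signed coefficients and $a<1/2$, Theorems 4.1(ii) and 5.1 place the supremum of the admissible values of $\theta^2$ between $2\alpha(2-(2-k)a)$ and $4\alpha(1-\alpha)$. Both bounds are asymptotic to $4(1-k)a$ as $a\to0$.

For gradient contractions and $\theta_n\equiv\theta$, Theorems 4.1(i) and 5.2 place the critical value of $(1-k)a$ in $[\kappa/4,\kappa/2]$. We have not determined it exactly.

The examples limit every convergence theorem for the scheme of [3] on the full class (1.1). The convergence results of Section 4 are asserted only for (1.2).
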